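# The Limits of Recursive Reasoning in Minimax Games: A Tight Round Lower Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Level $k$ gradient play (Lv.$k$ GP) evaluates a game only at points where one player keeps its current strategy. The same holds for unrolling, best-response loops and opponent shaping. We count an adaptive sequence of such evaluations as one *round*. A strongly convex–strongly concave quadratic game can be solved in a single round. In contrast, we construct smooth games with condition number $\kappa\ge4$ on which every randomized method needs $\Omega(\kappa\log(1/\varepsilon))$ rounds to reach relative accuracy $\varepsilon$. The bound holds in large dimension $d$, allows $e^{d/d_0}$ evaluations with $d_0$ independent of $d$, and lets each evaluation return derivatives of all orders. Lv.2 GP attains it when the two players have the same strong convexity modulus. Some cap on evaluations is necessary, since exhaustive search over the opponent's strategies reduces the number of rounds to $O(\sqrt\kappa\log(\kappa/\varepsilon))$.

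## 1 Introduction

Many optimizers for two-player games spend most of an iteration predicting the opponent. Liu and Pavel [1] take this idea to arbitrary depth. For $\min_\theta\max_\phi f(\theta,\phi)$, their method starts from $(\theta^{(0)},\phi^{(0)})=(\theta_t,\phi_t)$, computes

$$
\theta^{(n)}=\theta_t-\eta\nabla_\theta f(\theta_t,\phi^{(n-1)}),\qquad
\phi^{(n)}=\phi_t+\eta\nabla_\phi f(\theta^{(n-1)},\phi_t),\tag{Lv.$k$ GP}
$$

and moves to $(\theta^{(k)},\phi^{(k)})$. The limit $k\to\infty$ is their semi-proximal point method (SPPM). They analyze SPPM locally, and globally on bilinear and quadratic games. On a full-rank bilinear game, one large SPPM step lands arbitrarily close to the equilibrium. We ask how many outer iterations deeper or cleverer reasoning can save on general games.

However large $k$ is, every gradient above is taken at a point of the form $(\theta_t,\cdot)$ or $(\cdot,\phi_t)$. We keep this restriction and drop the others. A method commits to some strategies, probes the game adaptively with at least one player held at a committed strategy, and then commits again. Our contributions are as follows.

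(i) On $L$-smooth games with strong convexity and concavity moduli $\mu_\theta,\mu_\phi\le L/4$, every randomized method needs $\Omega\big(L(\mu_\theta\mu_\phi)^{-1/2}\log(1/\varepsilon)\big)$ such rounds. This holds in dimension $d\ge d_0$ with up to $e^{d/d_0}$ queries, where $d_0$ depends on the other parameters (Theorem 4.1).

(ii) Under the same kind of restriction, on convex–concave games with Lipschitz $p$-th derivative, the worst-case gradient norm after $T$ rounds is $\Omega(T^{-(3p-1)/2})$ (Theorem 4.2). This exponent was known for $T$ single queries.

(iii) When $\mu_\theta=\mu_\phi$, Lv.$k$ GP attains the bound in (i) for every $k\ge2$ (Theorem 5.1). In this regime, reasoning beyond level 2 improves the worst case by at most a constant factor.

(iv) When $\mu_\theta=\mu_\phi$ and a larger exponential number of queries is allowed, the dependence on the condition number drops to its square root, up to a logarithm (Theorem 5.2).

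## 2 Related Works

One line of work designs predictive updates. It includes extragradient and mirror prox [2], clairvoyant methods [3, 4], unrolling [5], learning with opponent-learning awareness (LOLA) [6] and competitive gradient descent (CGD) [7]. Our proof of Theorem 5.1 adapts the mirror prox argument. Theorem 5.2 applies Nesterov's scheme for a maximum of smooth functions [8].

A second line proves lower bounds on games with bilinear coupling. These cover gradient and proximal oracles [9, 10, 11] and communication between the players [12]. For such games,

$$
\nabla f(\theta,\phi)=\nabla f(\theta,0)+\nabla f(0,\phi)-\nabla f(0,0).\tag{1}
$$

A related observation appears in [13]. By (1), a whole run of any gradient method can be simulated within one round. These instances therefore give no nontrivial bound in our model.

The closest results use nonlinear coupling. Podlipnova et al. [14] determine the gradient complexity under separate block smoothness constants. We take from them the idea of a nonlinear link that carries an interaction at the solution but conceals it from incomplete queries. Li et al. [15] use exactly flat gates to prove the exponent $(3p-1)/2$ for randomized $p$-th order methods on balls, where it is tight up to logarithms. Both papers charge for every query. Our new ingredient is a convex–concave gate that stays closed until *both* players have reached it, whatever either does alone. We hide the resulting chain by a random rotation, as in [16, 17].

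## 3 Preliminaries

### 3.1 Notation

We write $\omega=(\theta,\phi)\in\mathbb R^d\times\mathbb R^d$. Norms are Euclidean norms and the induced operator norms. The $j$-th derivative is $D^jf$, and $s_-=\max(-s,0)$. A function is *convex–concave* if it is jointly convex in the minimizer's variables and jointly concave in the maximizer's.

### 3.2 Problem Definition

We seek a saddle point $\omega^*$ of $f$, starting from the origin.

**Assumption 3.1.** The function $f$ is $C^2$, and everywhere

$$
\nabla_{\theta\theta}f\succeq\mu_\theta I,\qquad \nabla_{\phi\phi}f\preceq-\mu_\phi I,\qquad \|\nabla^2f\|\le L,
$$

with $\mu_\theta,\mu_\phi>0$. We set $\kappa=L/\sqrt{\mu_\theta\mu_\phi}$.

The field $(\nabla_\theta f,-\nabla_\phi f)$ is then strongly monotone. Hence $\omega^*$ exists, is unique, and satisfies

$$
\|\nabla f(\omega)\|\ge\min(\mu_\theta,\mu_\phi)\,\|\omega-\omega^*\|.\tag{2}
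$$

## 4 Reasoning Rounds

**Definition 4.1.** A *$T$-round method with budget $Q$* repeats the following two steps $T$ times.

1. **Commit.** It adds finitely many strategies to each player's committed set.
2. **Reason.** It adaptively queries points $(\theta,\phi)$ in which $\theta$ or $\phi$ is committed. A query returns the value of $f$ and all its derivatives, in all variables, at that point.

It then outputs any point $\hat\omega$. Each choice is a measurable function of a random seed and all earlier answers. The total number of committed strategies and queries is at most $Q$.

There is no span condition and no bound on the size of a query. Our main result is the following.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $T\ge1$ and $0<\mu_\theta,\mu_\phi\le L/4$. There is $d_0$, depending only on these parameters, such that for every $d\ge d_0$ and every $T$-round method with budget $Q\le e^{d/d_0}$, some $C^\infty$ game satisfying Assumption 3.1 has $\omega^*\ne0$ and*

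$$
\Pr\Big[\|\hat\omega-\omega^*\|\ge e^{-c_0T/\kappa}\,\|\omega^*\|\Big]\ge\frac9{10}.
$$

Thus relative accuracy $\varepsilon$ requires $T\ge(\kappa/c_0)\log(1/\varepsilon)$. For large $d$, the budget exceeds every polynomial in $d$.

**Remark 4.1.** Theorem 4.1 still holds if a query may return an exact best response or proximal step against a committed strategy, or an exact SPPM step with $\eta<1/L$ from a committed pair.

Assumption 3.1 places no bound on third derivatives. The next theorem covers classes with higher-order smoothness.

**Theorem 4.2.** *For each integer $p\ge1$ there is $c_p>0$ with the following property. For each $T\ge1$ there is $d_0$ such that, for all $L_p,R>0$, all $d\ge d_0$ and every $T$-round method with budget $Q\le e^{d/d_0}$, some $C^\infty$ convex–concave game with $\|D^{p+1}f\|\le L_p$ and $\|\omega^*\|\le R$ has*

$$
\Pr\Big[\|\nabla f(\hat\omega)\|\ge c_p\,L_pR^p\,T^{-(3p-1)/2}\Big]\ge\frac9{10}.
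$$

For $p=1$, the anchored extragradient method attains this rate [18].

### 4.1 Algorithms as Sequences of Rounds

Table 1 lists some of the methods covered. The theorems also apply to any combination of them with momentum, averaging or adaptive step sizes.

*Table 1: Queries made in one outer iteration.*

| Algorithm | Points queried | Rounds |
|---|---|---|
| Gradient descent ascent, CGD, Newton steps | $(\theta_t,\phi_t)$ | 1 |
| Extragradient | $(\theta_t,\phi_t)$ and a look-ahead pair | 2 |
| Unrolling, inner maximization | $(\theta_t,\cdot)$ | 1 |
| LOLA | $(\theta_t,\cdot)$ and $(\cdot,\phi_t)$ | 1 |
| Lv.$k$ GP, full-batch Lv.$k$ Adam, SPPM | $(\theta_t,\cdot)$ and $(\cdot,\phi_t)$ | 1 |

## 5 Convergence Rates

In this section $\mu_\theta=\mu_\phi=\mu$. We first extend the global analysis of [1] beyond quadratic games.

**Theorem 5.1.** *Under Assumption 3.1, let $2\le k\le\infty$ and $0<\eta\le1/(3L)$. Then Lv.$k$ GP satisfies*

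$$
\|\omega_{t+1}-\omega^*\|^2\le(1-\eta\mu)\,\|\omega_t-\omega^*\|^2 .
$$

The round complexity in the regime of Theorem 4.1 is therefore $\Theta(\kappa\log(1/\varepsilon))$, and three gradient queries per round achieve it.

For unequal moduli, $O(\kappa)$ gradients halve the distance weighted by the moduli [14, Corollary 2.6]; see also [19]. So Theorem 4.1 is tight in that case too, once $\varepsilon\le\min(1/2,\mu_\theta/\mu_\phi,\mu_\phi/\mu_\theta)$.

The budget restriction cannot be removed, even if each player commits to only one strategy per round.

**Theorem 5.2.** *Under Assumption 3.1, let $R\ge\|\omega^*\|$ be known and let $0<\varepsilon\le1$. A deterministic method achieves $\|\hat\omega-\omega^*\|\le\varepsilon R$ in $\lceil\sqrt\kappa\log(128\kappa^2/\varepsilon^2)\rceil$ rounds. Each round commits one strategy per player and makes at most $2(1+16\kappa^{3/2}/\varepsilon)^d$ value and gradient queries.*

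## 6 The Hard Game

The game is a chain of pairs $(x_j,y_j)$, where the minimizer owns $x_j$ and the maximizer owns $y_j$. To link a pair $(x,y)$ to the next pair $(x',y')$, define

$$
M(u,v)=(u-v)\min(u,v),\qquad
W(u,v)=\begin{cases}
0,&u\ge0,\ v\ge0,\\
2u^2,&u\le0,\ v\ge u,\\
-2v^2,&v\le0,\ u\ge-v,\\
u^2+2uv-v^2,&v\le-|u|,
\end{cases}
$$

and

$$
\begin{aligned}
\Psi(x,y;x',y')={}&xy'-x'y+M(x-x',\,y-y')\\
&+(x+x')_-^2-(y+y')_-^2+W(x',y)-W(y',x).
\end{aligned}\tag{3}
$$

At $x'=y'=0$ and $x,y\ge0$, the pull on the next pair is

$$
-\partial_{x'}\Psi=\partial_{y'}\Psi=2\min(x,y).
$$

It vanishes unless both players have advanced. The second line of (3) is zero on the nonnegative orthant. Its purpose is to stop one player from opening the link with a negative coordinate.

To defeat randomization and higher derivatives, we need the link to be exactly independent of $(x',y')$ on an open set. Call a $C^\infty$ function *tame* if each of its derivatives of order at least two is bounded.

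**Lemma 6.1.** *There are a tame convex–concave function $\Gamma(x,y;x',y')$ and a constant $\Lambda\ge1$ such that:*

*(a) $\|\nabla^2\Gamma\|\le\Lambda$ and $\|\nabla\Gamma-\nabla\Psi\|\le\Lambda$ everywhere;*

*(b) $\Gamma=0$ on $[-1,1]^4$;*

*(c) $\Gamma(x,y;x',y')=\Gamma(x,y;0,0)$ whenever $\max(|x'|,|y'|)\le1$ and $\min(|x|,|y|)\le1$.*

By (a), the equilibrium of a chain of these links decays over about $\kappa$ positions. By (b) and (c), a round reveals at most one new position, because no committed strategy has reached the position discovered in that round.

## 7 Conclusion and Future Work

In high dimension and below an exponential query budget, no reasoning procedure of the kind in Definition 4.1 beats the worst-case order of ordinary gradient methods on smooth strongly convex–strongly concave games. This does not conflict with the gains that [1] reports on particular games.

Two questions remain open. Our $d_0$ is exponential in $L/\min(\mu_\theta,\mu_\phi)$ because of the cutoff that handles unbounded queries, and we have not tried to reduce it. We also do not know whether the factor $\sqrt\kappa$ in Theorem 5.2 is optimal.

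## A Appendix

### A.1 Proof of Lemma 6.1

**The exact link.** We have

$$
\nabla M(u,v)=\big(2\min(u,v)-v,\ \ u-2\min(u,v)\big).
$$

So $M$ is convex–concave with Lipschitz gradient. The four pieces of $W$ are convex–concave, and their values and gradients agree on common boundaries. Hence $W$ has the same two properties, and so does $\Psi$. Exchanging the players changes the sign of $\Psi$.

Suppose $|x|,|x'|,|y'|\le5$. If $y\ge15$, then $x-x'\le y-y'$, and the second line of (3) does not depend on $y$. Therefore

$$
\partial_y\Psi=-x'-(x-x')=-x .
$$

If $y\le-15$, then $x-x'\ge y-y'$, $y+y'\le0$ and $y\le-|x'|$. Therefore

$$
\partial_y\Psi=-x'+\big[(x-x')-2(y-y')\big]-2(y+y')+(2x'-2y)=x-6y .
$$

Neither expression involves $x'$ or $y'$.

Let $\bar\Psi$ be the convolution of $\Psi$ with a smooth probability density supported in $[-1,1]^4$. It is tame and convex–concave, and $\nabla\bar\Psi-\nabla\Psi$ is bounded. The two computations give:

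> $(\ast)$ If $|x|,|x'|,|y'|\le4$ and $|y|\ge16$, then $\partial_y\bar\Psi$ does not depend on $(x',y')$. The same holds with the players exchanged.

**Gluing.** Fix three smooth functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$;
- $h$ has $h''\ge0$ compactly supported, with $h''=1$ on $[-20,20]$;
- $g$ has $g''\ge0$ compactly supported, with $g=0$ on $[-1,1]$ and $g''(s)=1$ for $2\le|s|\le3$.

Both $h'$ and $g'$ are bounded. For coordinates $s_1,\dots,s_n$, put $H=\sum_i\pm h(s_i)$ and $G=\sum_i\pm g(s_i)$. The sign is $+$ for the minimizer's coordinates and $-$ for the maximizer's.

**Lemma A.1.** *Let $\chi:\mathbb R^n\to[0,1]$ be a polynomial in $\psi(s_1),\dots,\psi(s_n)$. Let $A,B$ be tame, with $A-H$ and $B$ convex–concave, and put $\Delta=B-A$. Suppose that, on the support of $\chi$, both $\Delta$ and $\nabla\Delta$ are bounded, and $\partial_i\Delta=0$ wherever $|s_i|\ge20$. Then for large $K$ the function $A+\chi\Delta+KG$ is tame and convex–concave, and its gradient differs from $\nabla A$ by a bounded amount.*

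*Proof.* Every derivative of $\chi\Delta$ is bounded, so only convexity and concavity need proof. They are clear off the support of $\chi$. On the support, the second derivative along a direction $w$ of the minimizer is

$$
(1-\chi)\,\partial_w^2A+\chi\,\partial_w^2B+2\,\partial_w\chi\,\partial_w\Delta+\Delta\,\partial_w^2\chi+K\,\partial_w^2G.\tag{4}
$$

Let $\sigma^2=\sum_{|s_i|\le20}w_i^2$ and $\tau^2=\sum_{2\le|s_i|\le3}w_i^2$. Then $\partial_w^2A\ge\sigma^2$, $\partial_w^2B\ge0$ and $\partial_w^2G\ge\tau^2$.

A derivative of $\chi$ involving $s_i$ vanishes unless $2\le|s_i|\le3$. Also, $1-\chi$ is nonnegative with bounded Hessian, so $\|\nabla\chi\|^2\le2(1-\chi)\sup\|\nabla^2\chi\|$. Hence, for a constant $C$,

$$
|\partial_w\Delta|\le C\sigma,\qquad |\partial_w\chi|\le C\tau\sqrt{1-\chi},\qquad |\Delta\,\partial_w^2\chi|\le C\tau^2 .
$$

Thus (4) is at least $(1-\chi)\sigma^2-2C^2\sigma\tau\sqrt{1-\chi}+(K-C)\tau^2$. This is nonnegative when $K\ge C+C^4$. The maximizer's directions are treated in the same way, with signs reversed. ∎

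We apply the lemma twice. First take $n=2$, with

$$
A_0(x,y)=\bar\Psi(x,y;0,0)+h(x)-h(y),\qquad B=0,\qquad \chi_0=\psi(x)\psi(y).
$$

The hypotheses hold because $\chi_0$ is supported in $[-3,3]^2$. We obtain a tame convex–concave function

$$
B_0=(1-\chi_0)A_0+K_0\big(g(x)-g(y)\big),
$$

which vanishes on $[-1,1]^2$.

Next take $n=4$, with

$$
A=\bar\Psi+H+K_0\big(g(x)-g(y)\big),\qquad B=B_0(x,y),
$$

$$
\chi=\psi(x')\psi(y')\big[1-(1-\psi(x))(1-\psi(y))\big].
$$

Then

$$
\Delta=\bar\Psi(x,y;0,0)-\bar\Psi(x,y;x',y')-h(x')+h(y')-\chi_0A_0 .
$$

On the support of $\chi$ we have $|x'|,|y'|\le3$ and $\min(|x|,|y|)\le3$. Outside a compact set, the support therefore lies in four arms, along each of which only $x$ or only $y$ is large. By $(\ast)$, on a neighborhood of each arm $\Delta$ is independent of the large coordinate once its absolute value exceeds $16$. This verifies the hypotheses.

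Set $\Gamma=A+\chi\Delta+K_1G$. Property (a) follows from Lemma A.1, since $\nabla A-\nabla\Psi$ is bounded. On the set in (c), we have $\chi=1$ and $g(x')=g(y')=0$, so

$$
\Gamma=B_0(x,y)+K_1\big(g(x)-g(y)\big).
$$

This proves (b) and (c). ∎

### A.2 The Chain and Its Equilibrium

Fix $\alpha\ge\beta>0$, integers $N>T\ge1$ and a scale $Z>0$. Define $\rho\in(0,1)$ and the ratio of two positive numbers $a,b$ by

$$
\frac{(1-\rho)^2}{\rho}=\frac{\alpha\beta}{4+2\beta},\qquad \frac ba=\frac{2(1-\rho)}{\beta\rho}.\tag{5}
$$

The function $(1-\rho)^2/\rho$ is decreasing and equals $\beta^2/(4+2\beta)$ at $\rho=2/(2+\beta)$. Hence $\rho\le2/(2+\beta)$ and $a\le b$, with equality in both when $\alpha=\beta$. Since $(1-\rho)^2/\rho=4\sinh^2(\tfrac12\log\rho)\ge\log^2\rho$, we also have

$$
\rho>e^{-\sqrt{\alpha\beta}/2}.\tag{6}
$$

Let $z_j^\circ=\rho^j(a,b)$, and scale $(a,b)$ so that $z^\circ=(z_1^\circ,\dots,z_N^\circ)$ has norm $Z$. For $z_j=(x_j,y_j)$, with fixed ends $z_0=(a,b)$ and $z_{N+1}=0$, define

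$$
S(z)=\sum_{j=0}^{N}\Gamma(z_j;z_{j+1}),\qquad
F(z)=S(z)+\frac\alpha2\|x\|^2-\frac\beta2\|y\|^2 .
$$

Links of the same parity use disjoint variables. So $\|D^iS\|\le2\sup\|D^i\Gamma\|$ for every $i\ge2$.

**Lemma A.2.** *The saddle point $z^*$ of $F$ satisfies*

$$
\|z^*-z^\circ\|\le E:=\frac{2\Lambda\sqrt{N+1}+2(b-a)\rho^{N+1}}{\beta}.
$$

*Proof.* On the nonnegative orthant, when $u=x-x'\le v=y-y'$,

$$
\partial_x\Psi=y+2u-2v,\quad \partial_{x'}\Psi=-y'-2u,\quad \partial_y\Psi=-x,\quad \partial_{y'}\Psi=x'+2u .
$$

Consider first the chain with $\Psi$ in place of $\Gamma$ and with $z_{N+1}=z_{N+1}^\circ$. At $z^\circ$ the differences are $u_j=a(1-\rho)\rho^j\le v_j=b(1-\rho)\rho^j$. The derivatives in $x_j$ and $y_j$ are

$$
\alpha a\rho^j+2u_j-2u_{j-1}-2v_j
\qquad\text{and}\qquad
2u_{j-1}-\beta b\rho^j .
$$

Both vanish by (5).

Resetting $z_{N+1}$ to $0$ changes only the derivative in $x_N$, by $2(b-a)\rho^{N+1}$ in absolute value. Replacing $\Psi$ by $\Gamma$ changes the gradient by at most $2\Lambda\sqrt{N+1}$, by Lemma 6.1(a) and the parity split. Now apply (2) to $F$. ∎

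### A.3 Hiding the Chain

**Lemma A.3.** *There is $d_0=d_0(\alpha,\beta,N,Z)$ such that, for $d\ge d_0$ and every $T$-round method with budget $Q\le e^{d/d_0}$, some $C^\infty$ game satisfies*

$$
\nabla_{\theta\theta}f\succeq\tfrac\alpha2I,\quad \nabla_{\phi\phi}f\preceq-\tfrac\beta2I,\quad \|\nabla^2f\|\le2\Lambda+\tfrac{3\alpha}2,\quad \|D^if\|\le\Lambda_i\ \ (i\ge3),\tag{7}
$$

*where $\Lambda_i$ depends only on $i$. Moreover $Z-E\le\|\omega^*\|\le Z+E$, and with probability at least $9/10$,*

$$
\|\hat\omega-\omega^*\|\ge(\rho^T-\rho^N)Z-\sqrt{2N}-E.\tag{8}
$$

*Proof.* **The games.** Choose $R_1\ge\max(1,2(Z+E))$ so large that

$$
|S(z)|\le2\Lambda r^2,\qquad \|\nabla S(z)\|\le3\Lambda r\qquad\text{whenever }r\ge R_1,\ \|z\|\le r.\tag{9}
$$

For $K\ge1$, let $\xi(\omega)=1$ when $\|\omega\|\le R_1$, and $\xi(\omega)=\psi\big(K^{-1}\log(\|\omega\|/R_1)\big)$ otherwise. This function is smooth and vanishes for $\|\omega\|\ge R_2:=R_1e^{3K}$. For $i\ge1$ it satisfies $\|D^i\xi(\omega)\|\le C_i/(K\|\omega\|^i)$, with $C_i$ depending only on $i$.

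For a $d\times N$ matrix $U$ with $\|U\|\le1$, put

$$
f_U(\omega)=\xi(\omega)\,S(U^\top\theta,U^\top\phi)+\frac\alpha2\|\theta\|^2-\frac\beta2\|\phi\|^2 .
$$

By (9), the terms of $\nabla^2f_U$ that contain a derivative of $\xi$ have total norm at most $(6C_1+2C_2)\Lambda/K$. Fix $K$ so that this is at most $\beta/2$. Since $S$ is convex–concave and $0\le\xi\le1$, the first three bounds in (7) follow. The last follows from the product rule, (9) and the bounds on $D^i\xi$ and $D^iS$.

Now let the columns $e_1,\dots,e_N$ of $U$ be a uniformly random orthonormal frame. The point $(Ux^*,Uy^*)$ has norm $\|z^*\|<R_1$ and is stationary for $f_U$. It is therefore $\omega^*$, and Lemma A.2 bounds its norm.

**A simulated run.** Let $U_t=(e_1,\dots,e_t,0,\dots,0)$. Fix the seed and run the method, answering round $t$ from $f_{U_t}$. On histories that no single game produces, extend its rules in any admissible way. In this run:

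- a strategy committed in round $t$ is determined by $e_1,\dots,e_{t-1}$;
- both components of a query in round $t$ are determined by $e_1,\dots,e_t$;
- both components of the output are determined by $e_1,\dots,e_T$.

Call $t-1$, $t$ and $T$ the *level* of the respective vector. Indexed by round and position, these vectors occupy at most $3QT+2\le3QN$ slots.

Let $w$ have level $r$ and norm at most $R_2$, and let $j>r$. Given $e_1,\dots,e_r$, the vector $e_j$ is uniform on the unit sphere of a space of dimension $d-r$. The standard spherical cap bound gives

$$
\Pr\big[|\langle e_j,w\rangle|\ge1\ \big|\ e_1,\dots,e_r\big]\le2e^{-(d-N)/(2R_2^2)}.
$$

Take $d_0=\max\{2N,\,8R_2^2\log(60N^2)\}$. A union bound over slots and $j$ gives failure probability at most

$$
6N^2Q\,e^{-d/(4R_2^2)}\le6N^2e^{-d/(8R_2^2)}\le\tfrac1{10}.
$$

Condition from now on on the complementary event.

**The simulated run is the true run.** Consider a query $\omega$ in round $t$. If $\|\omega\|>R_2$, then $f_U$ and $f_{U_t}$ equal the same quadratic near $\omega$.

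Otherwise, put $x=U^\top\theta$ and $y=U^\top\phi$. We have $|x_j|,|y_j|<1$ for all $j>t$. One component of the query is committed, and so also appears with level at most $t-1$. Hence

$$
\min(|x_t|,|y_t|)<1 .
$$

These strict inequalities persist near $\omega$. There, Lemma 6.1(c) gives $\Gamma(z_t;z_{t+1})=\Gamma(z_t;0)$, and Lemma 6.1(b) shows that all later links vanish. So $f_U=f_{U_t}$ near $\omega$, and all their derivatives at $\omega$ agree. By induction on the queries, the two runs coincide.

**The output.** If $\|\hat\omega\|>R_2$, then $\|\hat\omega-\omega^*\|\ge Z$, and (8) holds. Otherwise, the coordinates of $\hat z=(U^\top\hat\theta,U^\top\hat\phi)$ beyond position $T$ have norm at most $\sqrt{2N}$. The same coordinates of $z^\circ$ have norm

$$
Z\sqrt{\frac{\rho^{2T}-\rho^{2N}}{1-\rho^{2N}}}\ \ge\ (\rho^T-\rho^N)Z .
$$

Since $\|\hat\omega-\omega^*\|\ge\|\hat z-z^*\|\ge\|\hat z-z^\circ\|-E$, we again get (8).

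This holds with probability at least $9/10$ over $U$ for each seed. By averaging, it holds with probability at least $9/10$ over the seed for some fixed $U$. ∎

### A.4 Proof of Theorem 4.1 and Remark 4.1

Exchanging the players if necessary, assume $\mu_\theta\ge\mu_\phi$. Put

$$
\gamma=\frac{L}{8\Lambda},\qquad \alpha=\frac{2\mu_\theta}\gamma,\qquad \beta=\frac{2\mu_\phi}\gamma,
$$

and use the games $\gamma f_U$. By (7) they have the required moduli, and their Hessians have norm at most $L/4+3\mu_\theta\le L$. By (6), $\rho^T>e^{-8\Lambda T/\kappa}$.

Lemma A.3 bounds the relative error from below by

$$
\frac{(\rho^T-\rho^N)Z-\sqrt{2N}-E}{Z+E}.
$$

Since $b\rho\le Z$, we have $E/Z\le\big(2\Lambda\sqrt{N+1}/Z+2\rho^N\big)/\beta$. Taking first $N$ and then $Z$ large makes $E<Z$ and brings the ratio arbitrarily close to $\rho^T$. This proves the theorem with $c_0=8\Lambda$.

For the remark, answer each additional request in simulated round $t$ with its solution for $\gamma f_{U_t}$. That game also satisfies Assumption 3.1. The solution therefore exists and is unique, by strong convexity for best responses and proximal steps, and by contraction for SPPM.

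The equations defining the solution evaluate the gradient at one or two points. Each point has a committed component and is determined by $e_1,\dots,e_t$. Add these points to the queries of round $t$, enlarging $d_0$ to absorb the factor two. The proof of Lemma A.3 shows that $f_U=f_{U_t}$ near them. The simulated answer thus solves the equations for $\gamma f_U$, and by uniqueness it is the true answer. ∎

### A.5 Proof of Theorem 4.2

Take $\alpha=\beta=1/T$, $N=8T$ and $Z=100\Lambda T^{3/2}$. Then $a=b$ and $\rho=(1+\frac1{2T})^{-1}$. Consequently

$$
\rho^T\ge0.6,\qquad \rho^N\le(2/3)^8\le0.04,\qquad \sqrt{2N}\le0.04Z,\qquad E\le0.06Z .
$$

Lemma A.3 gives $\|\omega^*\|\le2Z$ and, with probability at least $9/10$, $\|\hat\omega-\omega^*\|\ge0.46Z$. In that event (2) yields

$$
\|\nabla f_U(\hat\omega)\|\ge0.23\,Z/T\ge\sqrt T .
$$

Set $\Lambda_2=2\Lambda+3/2$ and $\ell=R/(2Z)$, and consider the games

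$$
\omega\mapsto\frac{L_p\ell^{p+1}}{\Lambda_{p+1}}\,f_U(\omega/\ell).
$$

A method for these games is, after rescaling, a method for $f_U$ with the same rounds and budget. By (7) they satisfy the derivative bound, and their saddle points have norm at most $R$. The gradient bound becomes $L_p\ell^p\sqrt T/\Lambda_{p+1}$. This is the claim with $c_p=(200\Lambda)^{-p}/\Lambda_{p+1}$. ∎

### A.6 Proof of Theorem 5.1

Write $\omega=(\theta,\phi)=\omega_t$. For $w=(\theta',\phi')$, let

$$
V(w)=\big(\nabla_\theta f(\theta,\phi'),\,-\nabla_\phi f(\theta',\phi)\big).
$$

Then $V$ is $L$-Lipschitz and $\omega^{(n)}=\omega-\eta V(\omega^{(n-1)})$. Smoothness and strong convexity of $f(\cdot,\phi')$ give

$$
\langle\nabla_\theta f(\theta,\phi'),\theta'-\theta^*\rangle\ge f(\theta',\phi')-f(\theta^*,\phi')-\tfrac L2\|\theta'-\theta\|^2+\tfrac\mu2\|\theta-\theta^*\|^2 .
$$

Add the corresponding inequality for $-f(\theta',\cdot)$ and use $f(\theta',\phi^*)\ge f(\theta^*,\phi')$. This yields

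$$
\langle V(w),w-\omega^*\rangle\ge\tfrac\mu2\|\omega-\omega^*\|^2-\tfrac L2\|w-\omega\|^2 .
$$

For finite $k$ and $w=\omega^{(k-1)}$, it follows that

$$
\begin{aligned}
\|\omega^{(k)}-\omega^*\|^2
&=\|\omega-\omega^*\|^2-2\eta\langle V(w),w-\omega^*\rangle+\|\omega^{(k)}-w\|^2-\|w-\omega\|^2\\
&\le(1-\eta\mu)\|\omega-\omega^*\|^2+\|\omega^{(k)}-w\|^2-\tfrac23\|w-\omega\|^2 .
\end{aligned}
$$

Let $s=\|\omega^{(1)}-\omega\|$. Successive differences of the $\omega^{(n)}$ shrink by a factor of at least $3$. For $k\ge2$ this gives $\|\omega^{(k)}-w\|\le s/3$ and $\|w-\omega\|\ge s/2$. The last two terms therefore sum to at most $s^2/9-s^2/6\le0$. The case $k=\infty$ follows by taking the limit. ∎

### A.7 Proof of Theorem 5.2

We use the following result of Nesterov [8, Section 2.3]. Let $P$ be a maximum of finitely many $\mu$-strongly convex, $L$-smooth functions. His constant step scheme evaluates all these functions and their gradients at one point per step, and guarantees

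$$
P(\theta_t)-\min P\le2(1-\kappa^{-1/2})^t\big(P(\theta_0)-\min P\big).
$$

Let $\Phi(\theta)=\max_\phi f(\theta,\phi)$. The best response is $\kappa$-Lipschitz in $\theta$. The function $\Phi$ is $\mu$-strongly convex and $2L\kappa$-smooth, with minimizer $\theta^*$.

Put $\delta=\varepsilon R/(4\sqrt\kappa)$. Take a $\delta$-net $\mathcal N$ of the ball $\|\phi\|\le2\kappa R$ with at most $(1+16\kappa^{3/2}/\varepsilon)^d$ points, and set $P=\max_{\phi\in\mathcal N}f(\cdot,\phi)$. One step of the scheme is then one round with a single committed $\theta$.

We have $P\le\Phi$ everywhere. When $\|\theta-\theta^*\|\le R$, the best response lies in the ball, so $P(\theta)\ge\Phi(\theta)-L\delta^2/2$. Hence $P(\theta)>P(\theta^*)$ whenever $\sqrt\kappa\,\delta<\|\theta-\theta^*\|\le R$. By convexity, the minimizer $\theta_P$ of $P$ lies within $\sqrt\kappa\,\delta=\varepsilon R/4$ of $\theta^*$.

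It follows that $P(0)-\min P\le L\kappa R^2+L\delta^2/2\le2L\kappa R^2$. Starting from $\theta_0=0$, strong convexity gives

$$
\|\theta_t-\theta_P\|^2\le8\kappa^2R^2e^{-t/\sqrt\kappa}.
$$

After the stated number of rounds this is at most $(\varepsilon R/4)^2$, so $\|\theta_t-\theta^*\|\le\varepsilon R/2$. Running the same procedure for the maximizer in the same rounds completes the proof. ∎
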